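# PTAS for MAP Assignment on Higher-Order Potts Fields with Planar Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic PTAS for minimizing the energy of a Markov random field with a planar factor graph, nonnegative data terms, and robust $P^n$ Potts factors. The weights, the number of labels and the degrees of the factors are unrestricted. With $n$ variables and factors and $L$ labels, the running time is $(nL)^{O(1/\varepsilon)}$, and this exponent is essentially optimal under the Exponential Time Hypothesis. The method also gives PTASs for the vertex-weighted versions of Multiway Cut, Odd Cycle Transversal and Steiner Tree in planar graphs. The main tool is an analogue of Mitchell's guillotine theorem for vertex-weighted planar graphs.

## 1 Introduction

A Markov random field (MRF) gives each assignment $x$ a probability proportional to $\exp(-E(x))$. The energy $E$ is a sum of data terms, which depend on one variable, and factors, which depend on several. A maximum a posteriori (MAP) assignment is one of least energy.

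Fox-Epstein, Levin and Meierfrankenfeld [9] gave an approximation scheme for planar pairwise MRFs written as a sum of nonnegative *rewards*. They noted that it extends to factors of bounded degree. Models in image analysis are usually written as a sum of *penalties*, and a guarantee for rewards says little about these. It allows an $\varepsilon$ fraction of all factors to be violated, even when the optimum violates almost none.

We approximate the penalties themselves, for the following family of factors of unbounded degree.

> **Higher-Order Potts MAP**
>
> **Instance:**
> - a bipartite *factor graph* on variables $V$ and factors $\mathcal F$, with $n=|V|+|\mathcal F|$, where $v\in f$ means that $v$ is adjacent to $f$;
> - labels $\mathcal L=\{1,\dots,L\}$ and data terms $\phi_v:\mathcal L\to\mathbb Q\cup\{\infty\}$;
> - for each factor $f$, a cap $\kappa_f\in[0,\infty]$ and label costs $\gamma_f:\mathcal L\to[0,\infty]$;
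> - for each $v\in f$, a weight $\lambda_{fv}\in[0,\infty]$ and a permutation $\pi_{fv}$ of $\mathcal L$.
>
> **Solution:** an assignment $x\in\mathcal L^V$.
>
> **Minimize:** $E(x)=\sum_v\phi_v(x_v)+\sum_f\psi_f(x)$, where
> $$\psi_f(x)=\min\Big\{\kappa_f,\ \min_{\ell\in\mathcal L}\Big(\gamma_f(\ell)+\sum_{v\in f:\ x_v\ne\pi_{fv}(\ell)}\lambda_{fv}\Big)\Big\}.$$

With identity permutations, $\psi_f$ is the robust $P^n$ potential of Kohli, Ladický and Torr [15]. If also $\gamma_f=0$ and $\lambda_{fv}=\infty$, it charges $\kappa_f$ unless all its variables agree. In degree two this is the usual Potts term.

We assume that the factor graph is planar. For example, the variables may be the vertices of a plane graph, with a factor on every edge and every face. All finite inputs are rational, and running times omit a polynomial factor in their bit length.

Neither planarity nor the use of permutations can simply be dropped. On general factor graphs with degree $k$ and $k$ labels, it is Unique-Games-hard to beat the ratio $k-1$ [19]. If the $\pi_{fv}$ could be arbitrary maps, a factor could require two variables to differ. The reduction from planar 3-coloring in [9] would then exclude every multiplicative ratio unless P = NP.

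By a *PTAS* we mean an algorithm that is $(1+\varepsilon)$-approximate and runs in polynomial time for each fixed $\varepsilon\in(0,1)$. A theorem of Marx [18] limits how fast one can be here.

**Theorem 1.** *Assume the Exponential Time Hypothesis (ETH), and let $\delta>0$. Higher-Order Potts MAP on planar factor graphs has no PTAS with running time $2^{\mathrm{poly}(1/\varepsilon)}(nL)^{O((1/\varepsilon)^{1-\delta})}$. This holds even for unit-weight pairwise Potts factors and data terms in $\{0,1,\infty\}$.*

The main theorem nearly matches this bound.

**Theorem 2.** *Given an instance of Higher-Order Potts MAP with a planar factor graph, one can compute deterministically, in time $(nL)^{O(1/\varepsilon)}$, an assignment $\hat x$ such that for every assignment $x$,*
$$E(\hat x)\le\sum_v\phi_v(x_v)+(1+\varepsilon)\sum_f\psi_f(x).$$
*In particular, this is a PTAS when the data terms are nonnegative. The same holds if $\hat x$ and $x$ must give label 1 to a prescribed number of variables.*

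A factor of large degree behaves like a vertex that can be deleted at a price. We therefore work with the following problem, in which the symbol $\bot$ marks a deleted vertex.

> **Labeling with Deletions**
>
> **Instance:**
> - a simple graph $G$ on $n$ vertices;
> - a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $\mathcal L$ for each edge $uv$;
> - costs $c_v:\mathcal L\cup\{\bot\}\to\mathbb Q\cup\{\infty\}$, where $c_v$ is nonnegative whenever $c_v(\bot)<\infty$.
>
> **Solution:** a map $y:V(G)\to\mathcal L\cup\{\bot\}$ with $y_v=\pi_{uv}(y_u)$ on each edge that has no deleted endpoint.
>
> **Minimize:** $c(y)=\sum_v c_v(y_v)$.

Write $X_y$ for the set of vertices deleted by $y$.

**Theorem 3.** *Given a planar instance of Labeling with Deletions, one can compute deterministically, in time $(nL)^{O(1/\varepsilon)}$, a solution $\hat y$ such that for every solution $y$,*
$$c(\hat y)\le c(y)+\varepsilon\sum_{v\in X_y}c_v(\bot).$$

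These theorems and their proof apply to several classical problems.

**Corollary 1.** *In planar graphs with nonnegative weights, each of the following has a PTAS with running time $n^{O(1/\varepsilon)}$:*

1. *vertex-weighted Multiway Cut, with any number of terminals;*
2. *vertex-weighted Odd Cycle Transversal;*
3. *edge-weighted Minimum Bisection, with exactly equal numbers of vertices on the two sides;*
4. *vertex-weighted Steiner Tree.*

The idea is to cut the graph recursively along two kinds of paths, both taken from one shortest-path computation. A *horizontal* path follows a contour of the distance function. If it contains few deleted vertices, we can guess all its labels, so cutting along it costs nothing. A *vertical* path follows the shortest-path tree, and we pay to delete it. We use vertical paths only where the contours contain many deleted vertices, and we charge the cost to those vertices.

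### 1.1 Outline

Section 2 describes earlier work. Section 3 defines tame decompositions and optimizes exactly over the solutions that have one. Section 4 shows that every solution can be given one cheaply, which proves Theorems 2 and 3. Section 5 discusses the limits of the method. Theorem 1 and Corollary 1 are proved in the appendix.

## 2 Prior Work

The pairwise Potts model has 2-approximations on general graphs, by expansion moves [5] and by LP rounding [13]. Higher-order Potts factors were introduced for segmentation by Kohli, Kumar and Torr [14], and their robust form in [15]. For unrestricted planar pairwise energies, Li, Shekhovtsov and Huber [17] proved exp-APX-completeness with three labels.

The scheme of [9] uses Baker's technique [2], which discards a small fraction of the total weight. For penalties, that total can be arbitrarily larger than the optimum. The usual remedy is first to construct a light subgraph that supports a nearly optimal solution. This approach underlies the PTAS for planar *edge* Multiway Cut [3] and the bicriteria scheme for planar bisection [8]. Recently, Le [16] embedded planar metrics into graphs of treewidth $O(\log n/\varepsilon)$ and obtained PTASs for many connectivity problems. These last three results concern costs on edges.

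For costs on vertices, the best ratios we know of in the literature are constants. Vertex Multiway Cut has a 2-approximation on general graphs [11]. In planar graphs, primal-dual methods apply to Odd Cycle Transversal [12] and to vertex-weighted Steiner Tree [6]. Berman and Yaroslavtsev [4] obtained the ratio 2.4 for both.

Our proof borrows three ideas.

- Charging a cut to the portions of a solution that lie $m$ deep on both sides of it is Mitchell's argument for guillotine subdivisions of the Euclidean plane [20]. We keep his word *dark*. Arora's patching lemma [1] is closely related.
- Cutting a polygon of bounded complexity with a vertical segment that ends on horizontal ones appears in work on independent sets of rectangles [21, 10].
- Using Sperner's lemma to split a planar disc along a few shortest paths is due to Pilipczuk and Siebertz [22] and Dujmović et al. [7].

Mitchell's argument in [20] uses the symmetry between the two coordinate directions. A weighted planar graph has no such symmetry, because a contour can be far too heavy to delete. The theorem proved here pays in the vertical direction only.

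## 3 Labeling with Deletions on Tame Decompositions

Let $G$ be a simple plane triangulation with at least four vertices and finite vertex weights $w_v\ge0$. Fix a root $r$ on the outer face and an integer $m\ge3$.

Let $b(v)$ be the least weight of a path from $r$ to $v$, not counting the weight of $r$. Fix a corresponding shortest-path tree $T$. Put $a(r)=0$. For $v\ne r$, put $a(v)=b(v)-w_v$, which is the value of $b$ at the parent of $v$. Then
$$a(v)\le b(u)\qquad\text{for every edge }uv.\tag{1}$$

A *level* is a number $t>0$ different from all values $b(v)$. At level $t$, a vertex $v$ is *low* if $b(v)<t$, *high* if $a(v)>t$, and *on the level* if $a(v)<t<b(v)$. The low vertices form a subtree of $T$. Every vertex on the level has a low parent.

A *hill* at level $t$ is a component of the subgraph induced by the high vertices. Its *rim* is the set of its neighbors outside it.

**Lemma 1.** *The rim of a hill consists of vertices on the level, and it induces a cycle.*

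*Proof.* Let $C$ be the hill and $z$ a rim vertex. Then $z$ is not high, since it would belong to $C$, and it is not low by (1).

The neighbors of $z$ form a cycle around $z$. This cycle contains a vertex of $C$ and the low parent of $z$. On each of the two routes from the former to the latter, the first vertex outside $C$ is a rim vertex, and so is not the parent. Hence $z$ has two neighbors on the rim. The rim therefore contains a cycle.

Let $Z$ be any cycle in the rim. Both $C$ and the set of low vertices are connected, avoid $Z$, and are adjacent to every vertex of $Z$. Suppose they lay on the same side of $Z$. Replacing the other side by one vertex adjacent to all of $Z$ would give a planar graph with a $K_{3,3}$ minor. So they lie on opposite sides.

Every rim vertex is adjacent to both sets, and thus lies on $Z$. As this holds for every cycle in the rim, the rim is a chordless cycle. ∎

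A path is *horizontal* if it is a subpath of a rim. It is *vertical* if it runs in $T$ between a vertex and one of its ancestors. For $Y\subseteq V(G)$, a *$Y$-piece* is one of the following:

- a single vertex;
- a vertical path contained in $Y$;
- a horizontal path with at most $m$ vertices in $Y$.

Subpaths of $Y$-pieces are $Y$-pieces. A cycle is *$Y$-tame* if removing some of its edges divides it into at most 27 $Y$-pieces.

For a cycle $Q$, let $I(Q)$ be the set of vertices strictly inside it. A *splitting path* joins two distinct vertices of $Q$ and otherwise runs strictly inside $Q$. It divides the disc bounded by $Q$ into two discs, whose boundaries are the *children* of $Q$. A *decomposition* starts from the outer triangle and splits recursively until every disc is a single face. It is $Y$-tame if all its cycles are.

**Theorem 4.** *Consider an instance of Labeling with Deletions on $G$. In time $(nL)^{O(m)}$ one can find a cheapest solution among the solutions $y$ for which $G$ has an $X_y$-tame decomposition.*

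*Proof.* A *state* is a cycle $Q$ together with a map $\sigma:V(Q)\to\mathcal L\cup\{\bot\}$, such that $\sigma$ satisfies the constraints on the edges of $Q$ and $Q$ is $\sigma^{-1}(\bot)$-tame.

There are at most $n^2$ hills, so there are $O(n^4)$ horizontal and vertical paths. A vertical piece is entirely deleted. On a horizontal piece, the deleted vertices leave at most $m+1$ subpaths. One label determines all labels on each of these subpaths, because the constraints are permutations. Hence there are $(nL)^{O(m)}$ states, and they can be listed in that time.

We compute a value $F(Q,\sigma)$ that accounts for the vertices of $I(Q)$. If the disc is a single face, set $F=0$. Otherwise set
$$F(Q,\sigma)=\min\Big(F(Q_1,\sigma_1)+F(Q_2,\sigma_2)+\sum_{v\in P\cap I(Q)}c_v(\sigma_1(v))\Big).\tag{2}$$
The minimum is over pairs of states such that $Q_1,Q_2$ are the children of $Q$ for a splitting path $P$, and $\sigma,\sigma_1,\sigma_2$ agree on common vertices. An empty minimum is $\infty$. Trying all pairs takes time $(nL)^{O(m)}$.

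Unfolding (2) from the outer triangle gives a decomposition with labeled cycles. Two child discs meet exactly in their splitting path, so by induction the labels define a single map $y$. Every edge lies on an inner face, so $y$ is a solution, and the decomposition is $X_y$-tame. Every vertex off the outer triangle is an inner vertex of exactly one splitting path, so its cost is counted once.

Conversely, a solution with a tame decomposition restricts to a state on each cycle of that decomposition. These states are candidates in (2). ∎

The procedure is as follows.

> 1. List all states.
> 2. Evaluate (2) in increasing order of the number of enclosed faces.
> 3. Choose a state on the outer triangle that minimizes $F$ plus the cost of the three outer vertices.
> 4. Unfold the minimizing choices and return the resulting solution.

## 4 PTAS for Higher-Order Potts MAP on Planar Factor Graphs

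The approximation guarantee rests on the following statement, which does not involve labels.

**Theorem 5.** *Let $G,w,r,T,m$ be as in Section 3. For every $X\subseteq V(G)$ there is a set $Y\supseteq X$ such that $G$ has a $Y$-tame decomposition and*
$$w(Y\setminus X)\le\frac{4}{m-2}\,w(X).$$

We first derive the main results from it. The algorithm for planar Labeling with Deletions is below. Instances with fewer than three vertices are solved directly.

> 1. Add edges to make the graph maximal planar, and subdivide each added edge by a dummy vertex. Then put a dummy vertex in every face and join it to the face's boundary.
> 2. Give the dummies cost zero for every label and for $\bot$. Give the new edges the identity permutation.
> 3. Let $M$ be one plus the sum of all finite values $c_v(\bot)$. Set $w_v=\min\{c_v(\bot),M\}$ and $m=\lceil4/\varepsilon\rceil+2$.
> 4. Choose $r$ on the outer face, compute $T$, and apply Theorem 4. Discard the dummies.

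*Proof (of Theorem 3).* Step 1 produces a simple triangulation on $O(n)$ vertices in which every new edge has a dummy endpoint. A solution of the original instance extends to it by deleting all dummies. A solution of the new instance restricts to the original one. Neither operation changes the cost. The running time follows from Theorem 4.

Let $y$ be a solution of finite cost, so that $w(X_y)=\sum_{v\in X_y}c_v(\bot)<M$. Apply Theorem 5 to $X_y$. Then
$$w(Y\setminus X_y)\le\varepsilon\, w(X_y)<M.$$
So every $v\in Y\setminus X_y$ has $c_v(\bot)=w_v$ and nonnegative costs. Deleting these vertices preserves feasibility and increases the cost by at most $\varepsilon\, w(X_y)$. The resulting solution is among those considered in Theorem 4. ∎

*Proof (of Theorem 2).* Subdivide each edge $fv$ of the factor graph by a vertex $s_{fv}$. Put the permutation $\pi_{fv}$ on the edge from $f$ to $s_{fv}$, and the identity on the edge from $s_{fv}$ to $v$. Use the following costs.

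| Vertex | Cost of label $\ell$ | Cost of $\bot$ |
|---|---|---|
| variable $v$ | $\phi_v(\ell)$ | $\infty$ |
| factor $f$ | $\gamma_f(\ell)$ | $\kappa_f$ |
| $s_{fv}$ | $0$ | $\lambda_{fv}$ |

This is a planar instance on $O(n)$ vertices. Fix an assignment $x$ to the variables. If $f$ is deleted, each $s_{fv}$ can copy $x_v$ for free. If $f$ has label $\ell$, then $s_{fv}$ must be deleted exactly when $x_v\ne\pi_{fv}(\ell)$.

The cheapest extension of $x$ therefore costs $E(x)$, and its deletions cost at most $\sum_f\psi_f(x)$. Theorem 3 now gives the stated inequality.

To prescribe how many variables have label 1, also index $F(Q,\sigma)$ by the number of such variables in $I(Q)$. These counts add in (2). The additional deletions in the proof of Theorem 3 never change a variable, so they preserve the count. ∎

The rest of this section proves Theorem 5. Fix the set $X$, and write $s^+=\max\{s,0\}$.

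### 4.1 The Potential

Let $Q$ be a cycle and $Z$ a rim. If $Z\not\subseteq I(Q)$, the components of $Z\cap I(Q)$ are paths, which we call the *arcs* of $Z$ in $Q$. Define
$$
p(Q,Z)=\begin{cases}(|Z\cap X|-2)^+&\text{if }Z\subseteq I(Q),\\[2pt]\displaystyle\sum_{\text{arcs }A}(|A\cap X|-m)^+&\text{otherwise,}\end{cases}
\qquad
\Phi(Q)=\int_0^\infty\sum_Z p(Q,Z)\,dt.
$$
The last sum is over the rims of the hills at level $t$. The integrand is a nonnegative step function.

The function $s\mapsto(s-m)^+$ is nondecreasing and superadditive on $s\ge0$, and it is at most $(s-2)^+$. In particular, $p(Q,Z)\le(|Z\cap X|-2)^+$ always.

**Lemma 2.** *Every cycle $Q$ satisfies $\Phi(Q)\le2w(X)$.*

*Proof.* Let $X_t$ be the set of vertices of $X$ on level $t$. Suppose that $h$ hills at this level have at least three vertices of $X$ on their rims. Contract each of them to a vertex. Their adjacencies with $X_t$ form a simple bipartite planar graph, which has at most $2(h+|X_t|)$ edges. Hence
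$$\sum_Z(|Z\cap X|-2)^+\le2|X_t|.$$
Finally, $\int_0^\infty|X_t|\,dt=\sum_{v\in X}(b(v)-a(v))\le w(X)$. ∎

Relative to $Q$, call a vertex $u\in Z\cap I(Q)$ *buried on $Z$* in either of two cases:

- $Z\subseteq I(Q)$ and $|Z\cap X|>m$;
- $u$ lies on an arc of $Z$ that has at least $m$ vertices of $X$ on each side of $u$, not counting $u$.

Call $u\in I(Q)$ *dark* if, for every level $t\in(a(u),b(u))$, it is buried on some rim at level $t$. Vertices of $I(Q)$ with weight zero are dark vacuously.

**Lemma 3.** *Let a path $P$ split $Q$ into $Q_1$ and $Q_2$, and put $\Delta=\Phi(Q)-\Phi(Q_1)-\Phi(Q_2)$. Then $\Delta\ge0$. If $P$ contains a vertical path $W$ of dark vertices, then $\Delta\ge(m-2)\,w(W)$.*

*Proof.* The sets $I(Q_1)$ and $I(Q_2)$ partition $I(Q)\setminus P$, and no edge joins them. A rim contained in $I(Q)$ that avoids $P$ thus passes unchanged to one child. For any other rim $Z$, its arcs in the two children are exactly the components of $(Z\cap I(Q))\setminus P$. By monotonicity and superadditivity,
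$$p(Q,Z)-p(Q_1,Z)-p(Q_2,Z)\ge0.\tag{3}$$

Suppose that $P$ contains a vertex $u$ buried on $Z$. We show that the left side of (3) is at least $m-2$.

In the first case of the definition, let $s=|Z\cap X|>m$. The contribution of $Z$ falls from $s-2$ to at most $s-m$.

In the second case, let $s_1,s_2\ge m$ count the vertices of $X$ on the two sides of $u$ in its arc. That arc contributed at least $s_1+s_2-m$. Its parts now contribute at most $(s_1-m)+(s_2-m)$, and the contribution of the other arcs does not increase.

The intervals $(a(u),b(u))$ for $u\in W$ are disjoint because $W$ is vertical. Since $r\notin I(Q)$, their total length is $w(W)$. Integrating over them proves the lemma. ∎

### 4.2 Reaching the Boundary

Fix a cycle $Q$. Call a hill *sealed* if its rim lies in $I(Q)$ and contains at most $m$ vertices of $X$.

**Lemma 4.** *Sealed hills lie in $I(Q)$. The inclusion-maximal sealed hills are pairwise disjoint, and their rim vertices lie in no sealed hill.*

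*Proof.* Let $C$ be a sealed hill at level $t$. The cycle $Q$ avoids the rim of $C$, so it is either contained in $C$ or disjoint from it. The tree path from a rim vertex to $r$ has no high vertex. It meets $Q$, because $r\notin I(Q)$. So $Q$ is disjoint from $C$. The hill and its rim form a connected set that avoids $Q$, and hence $C\subseteq I(Q)$.

Let $C'$ be a hill at a level $t'\le t$. All of $C$ is high at level $t'$. So if $C'$ meets $C$ or its rim, then $C\subseteq C'$. Thus any two hills that intersect are nested, which proves disjointness.

If a rim vertex $u$ of $C$ lies in a sealed hill $C'$ at level $t'$, then $t'<a(u)<t$. Hence $C\subsetneq C'$, and $C$ is not maximal. ∎

An *escape* from $v\in I(Q)$ is a walk in $I(Q)$ formed by concatenating:

1. the single vertex $v$;
2. a possibly empty vertical path of dark vertices;
3. a possibly empty horizontal path with at most $m$ vertices of $X$.

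Its last vertex must be adjacent to a designated vertex of $Q$, called its *exit*. A vertex of $Q$ has an empty escape and is its own exit.

**Lemma 5.** *Every vertex $v\in I(Q)$ that lies in no sealed hill has an escape.*

*Proof.* Let $u$ be a proper ancestor of $v$, and let $t\in(a(u),b(u))$ be a level. The tree path from $v$ to $u$ is high at level $t$, except for $u$ itself. So $u$ is on the rim $Z_t$ of the hill at level $t$ that contains $v$.

Follow $T$ from $v$ towards $r$. Stop at the first proper ancestor $u$ that either lies on $Q$ or is not buried on $Z_t$ for some level $t\in(a(u),b(u))$. We do stop, because the tree path meets $Q$. All vertices strictly between $v$ and $u$ lie in $I(Q)$ and are dark.

If $u$ lies on $Q$, it is the exit. Otherwise $u\in I(Q)$ is not buried on $Z_t$. If $Z_t$ were contained in $I(Q)$, it would have at most $m$ vertices of $X$, and $v$ would lie in a sealed hill. So $u$ lies on an arc of $Z_t$, and one side of that arc has fewer than $m$ vertices of $X$.

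Follow that side from $u$ to the end of the arc. This path, including $u$, has at most $m$ vertices of $X$. The next vertex of $Z_t$ is adjacent to $I(Q)$ but is not in it. It therefore lies on $Q$ and serves as the exit. ∎

### 4.3 Splitting a Disc

We use Sperner's lemma in the following form. Suppose the vertices of a triangulated disc have three colors, and its boundary is divided into three nonempty monochromatic paths of different colors. Then some face in the disc has all three colors.

**Lemma 6.** *Suppose that $Q$ is divided into 26 or 27 vertex-disjoint subpaths, called its parts. Then $Q$ has a splitting path $P$ with the following properties.*

*(a) Each of the two paths of $Q$ between the endpoints of $P$ is divided by the parts into at most 20 subpaths.*

*(b) The inner vertices of $P$ are divided into at most seven subpaths. At most two are vertical paths of dark vertices. Each of the others is a single vertex or a horizontal path with at most $m$ vertices of $X$.*

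*Proof.* Group consecutive parts into three *sides*, each with eight or nine parts. Give each side its own color. For each vertex of $I(Q)$ in no sealed hill, fix an escape and give the vertex the color of its exit. For each maximal sealed hill, choose one rim vertex and give the whole hill that vertex's color. By Lemmas 4 and 5, this colors each vertex of the disc exactly once.

Take a face with all three colors. If it has no vertex in a sealed hill, call its vertices $v_1,v_2,v_3$. Otherwise it has exactly one vertex in some maximal sealed hill, and its other two vertices lie on that hill's rim. In this case, let $v_1,v_2,v_3$ be those two vertices and the chosen rim vertex.

In both cases the $v_i$ have escapes, and their exits $z_1,z_2,z_3$ lie on different sides. Any two of the $v_i$ are joined by an edge of the disc, or by a horizontal path in $I(Q)$ with at most $m$ vertices of $X$.

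*Choosing the endpoints.* The three exits cut $Q$ into three paths. One of them meets at least nine parts; say it joins $z_1$ and $z_2$. It lies within two sides, so it meets at most 18 parts.

The other path of $Q$ from $z_1$ to $z_2$ shares with it only the two distinct parts that contain $z_1$ and $z_2$. It therefore meets at most $27-9+2=20$ parts. Each part meets each of the two paths in at most one subpath, which gives (a). The first path meets at least nine parts and the second contains $z_3$, so $z_1$ and $z_2$ are not consecutive on $Q$.

*Building the path.* Concatenate the reversed escape of $v_1$, the inner vertices of the connection from $v_1$ to $v_2$, and the escape of $v_2$. This is a walk in $I(Q)$ made of at most $3+1+3$ paths of the kinds listed in (b).

If the walk is empty, then $z_1z_2$ is an edge of the disc that is not on $Q$. We take this edge as $P$.

Otherwise, make the walk simple by appending its paths one at a time. Whenever the next path meets the path built so far, truncate the latter at its first common vertex and continue along the new path from there. This preserves the ends of the walk and keeps at most one subpath of each constituent path. Adding $z_1$ and $z_2$ gives $P$. ∎

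*Proof (of Theorem 5).* We build the decomposition from the top, starting with $Y=X$. Each cycle carries a division into at most 27 parts. The outer triangle has three parts, each a single vertex. Consider a cycle $Q$ with $k$ parts whose disc is not a single face.

*Case $k\le25$.* Take an edge $uv$ of $Q$ and the face $uvz$ inside $Q$. If $z\in I(Q)$, split along the path $uzv$, with $z$ as a new part. Otherwise one of the edges $uz$ and $vz$ is not on $Q$, and we split along that edge. Each child inherits at most $k+1$ parts and gains at most one.

*Case $k\in\{26,27\}$.* Split along the path of Lemma 6. Each child has at most $20+7$ parts. Add the vertices of the dark vertical subpaths in (b) to $Y$. There are at most two of these, so by Lemma 3 their total weight is at most
$$\frac{2}{m-2}\big(\Phi(Q)-\Phi(Q_1)-\Phi(Q_2)\big).$$

Each child encloses fewer faces than its parent, so the process ends. The potential is always defined using the original set $X$. It is nonnegative, and no split increases its total. Summing over all splits and applying Lemma 2 to the outer triangle gives $w(Y\setminus X)\le4w(X)/(m-2)$.

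It remains to check tameness for the final set $Y$. Every vertex off the outer triangle is an inner vertex of exactly one splitting path, and it lies in exactly one part of that path. It is added to $Y$ only if that part is one of the dark vertical paths. So the horizontal parts contain no vertex of $Y\setminus X$, and the vertical parts are contained in $Y$. Every part is thus a $Y$-piece, as are all its later subpaths. ∎

## 5 Discussion & Conclusions

For higher-order Potts energies with nonnegative data terms and planar factor graphs, Theorems 1 and 2 nearly determine the exponent of the best PTAS, assuming ETH. The algorithm needs one shortest-path tree and a dynamic program. The constant in its exponent is large, and we make no claim that it is practical.

Two restrictions remain. First, the factor graph itself must be planar. Placing superpixel factors on top of all the pairwise terms of a pixel grid generally violates this. Second, the dynamic program relies on one label determining all others along a path without deletions. The proof therefore does not cover arbitrary label metrics. Nor does it cover the general two-label and multilabel submodular energies asked about in [9].

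Theorem 5 itself concerns only vertex weights, and Corollary 1 already uses it for a connectivity problem. It may apply to other problems in which enlarging a solution preserves feasibility. Extending it beyond planar graphs would need substitutes for both Lemma 1 and Sperner's lemma.

## References

1. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
2. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
3. M. Bateni, M. Hajiaghayi, P. Klein, C. Mathieu. A polynomial-time approximation scheme for planar multiway cut. *SODA*, 2012.
4. P. Berman, G. Yaroslavtsev. Primal-dual approximation algorithms for node-weighted network design in planar graphs. *APPROX*, 2012.
5. Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 2001.
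6. E. Demaine, M. Hajiaghayi, P. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ICALP*, 2009.
7. V. Dujmović, G. Joret, P. Micek, P. Morin, T. Ueckerdt, D. Wood. Planar graphs have bounded queue-number. *J. ACM*, 2020.
8. K. Fox, P. Klein, S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. *STOC*, 2015.
9. E. Fox-Epstein, R. Levin, D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.
10. W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Pittu, A. Wiese. A 3-approximation algorithm for maximum independent set of rectangles. *SODA*, 2022.
11. N. Garg, V. Vazirani, M. Yannakakis. Multiway cuts in node weighted graphs. *J. Algorithms*, 2004.
12. M. Goemans, D. Williamson. Primal-dual approximation algorithms for feedback problems in planar graphs. *Combinatorica*, 1998.
13. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 2002.
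14. P. Kohli, M. P. Kumar, P. Torr. $P^3$ & beyond: solving energies with higher order cliques. *CVPR*, 2007.
15. P. Kohli, L. Ladický, P. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 2009.
16. H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.
17. M. Li, A. Shekhovtsov, D. Huber. Complexity of discrete energy minimization problems. *ECCV*, 2016.
18. D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.
19. M. Mirzakhani, J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. *SODA*, 2015.
20. J. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM J. Comput.*, 1999.
21. J. Mitchell. Approximating maximum independent set for rectangles in the plane. *FOCS*, 2021.
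22. M. Pilipczuk, S. Siebertz. Polynomial bounds for centered colorings on proper minor-closed graph classes. *SODA*, 2019.

## A Elided Proofs

*Proof (of Theorem 1).* In Matrix Tiling, each cell $c$ of a $k\times k$ grid has a nonempty set $S_c\subseteq\{1,\dots,D\}^2$. A solution gives each cell either an element of $S_c$ or the symbol $\star$. Elements in horizontally adjacent cells must agree in the first coordinate, and those in vertically adjacent cells must agree in the second. The goal is to maximize the number of cells without $\star$.

Marx [18] proved that ETH fails if, for some $\delta>0$, this problem has a PTAS with running time $2^{\mathrm{poly}(1/\varepsilon)}N^{O((1/\varepsilon)^{1-\delta})}$ on inputs of size $N$. We reduce from it.

Create a variable for each cell $c$. It allows the labels $(c,s)$ with $s\in S_c$ at cost 0, and the label $(c,\star)$ at cost 1. Labels that a variable does not allow cost $\infty$.

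For each *ordered* pair $(c,c')$ of adjacent cells, let $\theta$ select the coordinate in which they must agree. Add a path of variables $c=p_0,p_1,\dots,p_D=c'$ with a unit Potts factor on each edge. An inner variable $p_i$ allows the following labels at cost 0:

- $(c,s)$ if $i<\theta(s)$;
- $(c',s')$ if $i\ge\theta(s')$;
- $(c,\star)$ and $(c',\star)$.

The factor graph is planar and has polynomial size. There are $q=4k(k-1)$ paths. In an assignment of finite energy each costs at least 1, because its ends have different labels.

Suppose the ends have labels $(c,s)$ and $(c',s')$. Cost 1 is attainable exactly when some $j$ satisfies $\theta(s')\le j\le\theta(s)$, by changing label between $p_{j-1}$ and $p_j$. So both paths between two cells can cost 1 exactly when $\theta(s)=\theta(s')$. If either end has a star, cost 1 is always attainable.

A tiling with $h$ stars therefore gives an assignment of energy $q+h$. Conversely, an assignment of energy $q+h$ gives a tiling with at most $h$ stars: put a star at one end of every path that costs more than 1.

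The optimum energy is at most $5k^2$. The optimum tiling fills at least $k^2/2$ cells, as a checkerboard pattern shows. A $(1+\varepsilon)$-approximate assignment thus gives a $(1-10\varepsilon)$-approximate tiling, and Marx's theorem applies. ∎

*Proof (of Corollary 1).*

(1) Use Theorem 3 with one label per terminal and identity permutations. A terminal has cost 0 for its own label and cost $\infty$ for everything else. Any other vertex has cost 0 for each label, and its weight as the cost of $\bot$. The deleted sets of finite-cost solutions are exactly the vertex multiway cuts.

(2) Use Theorem 3 with two labels of cost 0 and the swap permutation on every edge. The cost of $\bot$ is the vertex weight. The deleted sets are exactly those whose removal leaves a bipartite graph.

(3) Use Theorem 2 with two labels, zero data terms, and a Potts factor of the given weight on each edge. Require half the variables to have label 1.

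(4) We seek a lightest connected vertex set that contains the terminals. Triangulate as in Section 4, but give each dummy a weight greater than the total weight of the original graph. Take $m=\lceil4/\varepsilon\rceil+2$ and apply Theorem 5 to an optimal set $X$. The resulting set $Y$ has no dummy and has weight at most $(1+\varepsilon)w(X)$. All terminals lie in one component of $G[Y]$.

It therefore suffices to find a lightest set $Y$ that avoids the dummies, has a $Y$-tame decomposition, and has all terminals in one component. We then return that component.

Adapt the dynamic program of Theorem 4. A state now specifies $Q$ and $Y\cap Q$, which must contain all terminals of $Q$ and no dummy. Tameness implies that $Y\cap Q$ consists of at most $27m$ runs of consecutive vertices. For the subgraph of $G[Y]$ drawn in the closed disc, the state also records:

- which runs lie in the same component;
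- which of those components contain a terminal;
- the number of components that contain a terminal and avoid $Q$.

These data are immediate for a single face. Two child discs meet exactly in their splitting path, so the data of a parent are determined by the states of its children. At the outer triangle, we accept the states in which exactly one component contains terminals. There are at most $\min\{27m,n\}$ runs, so the number of states and the running time are $n^{O(m)}$. ∎
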